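# Provable Growth of the Number of Blocks in Networks Without Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of communities in a network can be read from the trace of a penalized semi-definite program, and this count is exact for well separated block models. We ask what the same program counts when the nodes vary continuously and there are no blocks. For assortative latent position models we prove that the trace follows a power law in the penalty. The exponent reveals the latent dimension, and the constant is given by a Fourier extremal problem. The law holds with the same constant down to the spectral norm of the noise, and this range cannot be extended in general. It yields a consistent estimator of the latent dimension whenever the average degree diverges. On random geometric graphs the count instead has a long plateau, whose height we compute.

## 1 Introduction

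Choosing the number of clusters is a basic step in community detection. The guarantees available for this step usually assume that a true number exists, most often through a Stochastic Block Model (SBM). In many networks, however, nodes differ gradually in popularity, location or interests. A method for counting blocks still returns a number on such a network, and one would like to know what it means.

We study this question for the semi-definite program (SDP) of Yan, Sarkar and Cheng [1]. Their program relaxes the normalized clustering matrix, charges a price $\lambda$ per unit of trace, and reports the trace of the solution. In a well separated SBM with degree $d$, this is the true number of blocks for a window of penalties starting at order $\sqrt d$. They also observe that lowering $\lambda$ exposes finer structure, and suggest using this for exploration. Their construction therefore assigns a number of blocks to every graph at every resolution. What does that number measure when there are no blocks?

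We show that it measures the dimension and a weighted volume of the latent space. Suppose the nodes are drawn from a density $f$ on a $D$-dimensional space, and affinity falls off locally like the $s$-th power of distance. Then the count is asymptotic to
$$\kappa_{D,s}\Big(\frac d\lambda\Big)^{D/(D+s)}\int f^{D/(D+s)},$$
with a universal constant $\kappa_{D,s}$. For example, in a degree corrected block model with two communities and continuous degree parameters, a penalty $C\sqrt d$ above the noise level produces order $d^{1/6}$ blocks.

The exponent is familiar from vector quantization, but two features are particular to the SDP. First, the constant is strictly smaller than the one for partitions, so the relaxation is not tight. Second, the noise has no first-order effect even when its spectral norm is $0.99\lambda$.

Section 2 defines the models and Section 3 reviews earlier work. Section 4 states the results and outlines the argument, and Section 5 gives applications. Complete proofs are in the appendices.

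## 2 Problem Setup and Notations

Let $\mathcal X=\{X\in\mathbb R^{n\times n}:X\succeq0,\ X\ge0,\ X\mathbf 1=\mathbf 1\}$, where $X\ge 0$ is entrywise. For an adjacency matrix $A$, let $\hat X_\lambda$ be any solution of
$$\max_{X\in\mathcal X}\ \langle A,X\rangle-\lambda\operatorname{tr}X.\tag{SDP-$\lambda$}$$
The *clustering matrix* of a partition is $\sum_S\mathbf 1_S\mathbf 1_S^T/|S|$. It lies in $\mathcal X$, and its trace is the number of parts.

**The latent position model:** Let $\mathcal M$ be a smooth manifold of dimension $D\ge1$, possibly disconnected, with a continuous Riemannian metric. Write $\operatorname{dist}$ and $\operatorname{vol}$ for its distance and volume. Let $\Omega\subset\mathcal M$ be compact with $\operatorname{vol}(\partial\Omega)=0$. The positions $x_1,\dots,x_n$ are independent with law $\mu=f\,d\mathrm{vol}$ on $\Omega$, where $f$ is continuous and positive in the interior.

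Let $K:\Omega^2\to[0,1]$ be continuous and symmetric, let $\rho=\rho_n\in(0,1]$, and put
$$P_{ij}=\rho K(x_i,x_j),\qquad d=n\rho .$$
Given the positions, the entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables, and $A_{ii}=0$. The noise is $W=A-P$.

**Assortativity (global and local):** Define
$$\Delta(x,y)=\tfrac12\big(K(x,x)+K(y,y)\big)-K(x,y).$$
We assume that, for some $s\in(0,\infty)$,
$$\Delta(x,y)>0\ \text{ for }x\ne y,\qquad \frac{\Delta(x,y)}{\operatorname{dist}(x,y)^s}\to1\ \text{ uniformly as }\operatorname{dist}(x,y)\to0.\tag{1}$$
The first condition follows from weak assortativity, $K(x,x)>K(x,y)$. The second fixes the metric. A $C^2$ kernel with positive definite mixed Hessian $\partial_x\partial_yK(x,x)$ satisfies it with $s=2$, taking half this Hessian as the metric.

**The profile constant:** Let $\mathcal F$ be the set of bounded probability densities on $\mathbb R^D$ with nonnegative Fourier transform. Such a density has an integrable Fourier transform, so it is continuous and largest at the origin. Define
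$$c_{D,s}=\inf_{\varphi\in\mathcal F}\ \varphi(0)^{s/D}\!\int|z|^s\varphi(z)\,dz,\qquad \gamma=\frac D{D+s},\qquad \kappa_{D,s}=\Big(\frac{s\,c_{D,s}}D\Big)^{\gamma}.$$

We write $\omega_D$ for the volume of the unit ball and $\|\cdot\|$ for the operator norm. Limits are taken as $n\to\infty$ with $\Omega,f,K$ fixed, and "whp" means with probability tending to one.

## 3 Related Work

**Methods for estimating the number of blocks.** The set $\mathcal X$ comes from the $k$-means relaxation of Peng and Wei [2]. Trace penalties were analyzed in [1] for networks and by Royer [3] for mixtures. Fan et al. [4] give a cross-validation guarantee for choosing the number of blocks, and Oliveira et al. [5] count communities by sequential SDP tests. These guarantees concern models with finitely many true clusters.

**Convex relaxations on manifolds.** The closest work is that of Tepper, Sengupta and Chklovskii [6]. They observe that Peng–Wei solutions on manifold data resemble local kernels, and they reduce the problem on a ring to a linear program in Fourier space. The class $\mathcal F$ is a continuum form of their reduction. We prove that it governs the solution on general spaces, with nonuniform sampling and noisy edges.

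**Quantization and extremal problems.** The exponent $\gamma$ and the integral of $f^\gamma$ appear in Zador's theorem [7, 8], and we borrow its localization to nearly homogeneous cells. For geometric graphs our extremal problem becomes Turán's problem for the ball, solved by Siegel [9]; see also [10]. Limit laws for combinatorial clique covers of these graphs are proved in [11].

**Latent dimension.** Issartel [12] estimates a dimension for general graphons, and Huang, Jiradilok and Mossel [13] reconstruct latent manifolds. Both use common neighbors and need polynomially large degrees. Araya and De Castro [14] allow sparser graphs, for invariant kernels on spheres, and [15] treats geometric graphs with a hard threshold. We know of no earlier guarantee for an unknown kernel, space and density at arbitrarily slowly growing degree.

## 4 Main Result

The diagonal entry $X_{ii}$ is the share of the count contributed by node $i$. Our main theorem gives both the total count and its distribution over the latent space.

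**Theorem 1.** *Assume (1) and fix $\delta>0$. Let $\lambda=\lambda_n$ satisfy $\delta\sqrt d\le\lambda=o(d)$, and suppose that $\lambda\ge(1+\delta)\|A-P\|$ whp. Then, for every continuous $\psi:\Omega\to\mathbb R$,*
$$\Big(\frac\lambda d\Big)^{\gamma}\sum_{i=1}^n\psi(x_i)(\hat X_\lambda)_{ii}\ \longrightarrow\ \kappa_{D,s}\int_\Omega\psi f^{\gamma}\,d\mathrm{vol}$$
*in probability. In particular,*
$$\operatorname{tr}\hat X_\lambda=(1+o_P(1))\,\kappa_{D,s}\Big(\frac d\lambda\Big)^{\gamma}\int_\Omega f^\gamma\,d\mathrm{vol}.$$

**Remark 1.** Let $\bar d=d\max_x\int K(x,y)\,d\mu(y)$. When $d/\log n\to\infty$, the norm bounds of [16, 17] give
$$\|A-P\|\le(2+o(1))\sqrt{\bar d}\quad\text{whp}.\tag{2}$$
The theorem then covers the whole range $(2+\delta)\sqrt{\bar d}\le\lambda=o(d)$.

The constant $2$ cannot be lowered. Just below it, the count can be almost linear in $n$ even when the degree is polylogarithmic.

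**Proposition 1.** *Suppose that $\int K(x,y)\,d\mu(y)$ does not depend on $x$, that $d/\log n\to\infty$, and that $d=n^{o(1)}$. If $0\le\lambda\le(2-\delta)\sqrt{\bar d}$, then $\operatorname{tr}\hat X_\lambda\ge n^{1-o(1)}$ whp.*

We next compare the relaxation with partitions. Let $c^\circ_{D,s}=\mathbb E|U-U'|^s$, where $U,U'$ are independent and uniform in a ball of volume one.

**Proposition 2.** *We have*
$$\frac{D}{D+s}\,\omega_D^{-s/D}\le c_{D,s}<c^\circ_{D,s}.$$
*In the setting of Theorem 1, consider the cost $\rho\sum_{i,j}\Delta(x_i,x_j)X_{ij}+\lambda\operatorname{tr}X$. Its minimum over clustering matrices exceeds its value at $\hat X_\lambda$ by a factor of at least $(c^\circ_{D,s}/c_{D,s})^\gamma-o_P(1)$. Hence whp $\hat X_\lambda$ is not a clustering matrix.*

One might now hope that a count which stays constant over a long range of $\lambda$ indicates true blocks. Geometric graphs show otherwise.

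**Theorem 2.** *Draw the positions as in Section 2, and join $i\ne j$ exactly when $\operatorname{dist}(x_i,x_j)\le\varepsilon$. Suppose that $\varepsilon\to0$, $n\varepsilon^D\to\infty$ and $0\le\lambda=o(n\varepsilon^D)$. Then*
$$\operatorname{tr}\hat X_\lambda=(1+o_P(1))\,\frac{\operatorname{vol}(\Omega)}{\omega_D(\varepsilon/2)^D}.$$

This value depends on neither $\lambda$ nor $f$. It is the number of cliques one would obtain if balls of diameter $\varepsilon$ could tile the space. For uniform positions it is asymptotic to $2^Dn$ divided by the average degree.

### 4.1 Positive Definite Profiles

Since the rows of $X$ sum to one, the diagonal terms in $\Delta$ contribute a constant. Thus (SDP-$\lambda$) minimizes
$$\rho\sum_{i,j}\Delta(x_i,x_j)X_{ij}+\lambda\operatorname{tr}X-\langle W,X\rangle.\tag{3}$$
The first two terms balance at the length scale $h=(\lambda/d)^{1/(D+s)}$.

**From matrices to profiles.** In a small region, draw a pair $(i,j)$ with probability proportional to $X_{ij}$, and record the displacement $(x_i-x_j)/h$. Its law has a nonnegative Fourier transform because $X\succeq0$. After slight smoothing it belongs to $\mathcal F$, and its value at zero is controlled by the trace. This gives a lower bound on the cost. Sampling a nearly optimal profile at the observed displacements gives a matching upper bound.

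**Removing the noise.** The bound $|\langle W,X\rangle|\le\|W\|\operatorname{tr}X$ loses a constant factor when $\lambda\asymp\sqrt d$. To avoid this, let $\Pi=\sum_a\mathbf 1_a\mathbf 1_a^T/n_a$ average over disjoint groups of nodes, of sizes $n_a$. Write
$$X=(I-\Pi)X(I-\Pi)+\Pi X+X\Pi-\Pi X\Pi .$$
The first term is positive semi-definite. The inner product of $W$ with the remaining terms is $2\langle\Pi W,X\rangle-\langle\Pi W,X\Pi\rangle$. Both $X$ and $X\Pi$ are nonnegative with column sums at most one. Hence, for every $X\in\mathcal X$,
$$|\langle W,X\rangle|\le\|W\|\operatorname{tr}\big((I-\Pi)X\big)+3\sum_j\max_i|(\Pi W)_{ij}|.\tag{4}$$

We take groups of diameter slightly below $h$, which makes the last sum negligible. The lower bound on the cost uses only $\operatorname{tr}(\Pi X)$. Each remaining unit of trace costs $\lambda$ and gains at most $\|W\|$, so an optimal solution uses a negligible amount of it. Appendix A gives the details.

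## 5 Applications

### 5.1 Tuning and dimension finding

Two points on the tuning path determine the exponent.

> **Algorithm 1** (Dimension from two traces)
>
> **Input:** the graph $A$ and the local exponent $s$, which is $2$ for smooth nondegenerate kernels.
>
> 1. Let $\hat d$ be the average degree. Delete all edges at nodes of degree above $\hat d^{5/4}$.
> 2. Solve (SDP-$\lambda$) on the remaining graph at $\lambda=\hat d^{3/4}$ and at $2\lambda$.
> 3. Set $\hat\gamma=\log_2(\operatorname{tr}\hat X_\lambda/\operatorname{tr}\hat X_{2\lambda})$.
>
> **Output:** the integer $\hat D$ nearest to $s\hat\gamma/(1-\hat\gamma)$.

**Corollary 1.** *Under (1), if $d\to\infty$ at any rate, then $\hat D=D$ whp. If $d$ is fixed, no estimator of $D$ is consistent for all models satisfying (1) with $s=2$.*

The algorithm needs no knowledge of $K$, $\Omega$, $f$ or $\rho$.

### 5.2 Standard network models

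In each example, $\lambda$ is in the range of Theorem 1.

**Degree corrected block models [18].** A node has label $a\in\{1,\dots,r\}$ with probability $\pi_a>0$, and a weight $\theta$ with positive continuous density $f_a$ on a closed interval in $(0,1]$. The kernel is $\theta\theta'B_{ab}$, with $B$ weakly assortative. Across labels, $\Delta\ge\theta\theta'(\sqrt{B_{aa}B_{bb}}-B_{ab})>0$. Within a label, $\Delta=B_{aa}(\theta-\theta')^2/2$. So $D=1$, $s=2$, and
$$\operatorname{tr}\hat X_\lambda=(1+o_P(1))\Big(\frac{c_{1,2}\,d}\lambda\Big)^{1/3}\sum_{a=1}^r(\pi_aB_{aa})^{1/3}\int f_a(\theta)^{1/3}d\theta .$$
Proposition 2 gives $c_{1,2}\ge1/12$. The self-convolution of $\frac34(1-z^2)_+$ gives $c_{1,2}\le18/125$, whereas $c^\circ_{1,2}=1/6$. In particular $0.43<c_{1,2}^{1/3}<0.53$.

**Mixed membership models [19].** The positions are Dirichlet distributed on the simplex with $r\ge2$ vertices, and $K(x,y)=x^TBy$ with $B$ positive definite on $\mathbf 1^\perp$. Here $D=r-1$ and $s=2$, so the count grows like $(d/\lambda)^{(r-1)/(r+1)}$. In this example and the previous one, $A$ has at most $r$ eigenvalues above $\lambda$ whp, although the trace diverges.

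**Latent distance models [20].** Take $\Omega\subset\mathbb R^D$ and $\operatorname{logit}K(x,y)=\alpha-|x-y|$. Then $s=1$, and the count grows like $(d/\lambda)^{D/(D+1)}$.

## 6 Conclusion

On a continuous latent space, the trace of (SDP-$\lambda$) measures dimension and weighted volume, and its leading term is unaffected by noise above the spectral threshold. A plateau in the trace need not indicate blocks. We have not found a closed form for $c_{D,s}$ at finite $s$. We have also not located the point at which the law fails in dense graphs, or determined which penalty the tuning rule of [1] selects in these models.

## A Proof of Theorems 1 and 2

### A.1 Rescaling and discretization

We treat Theorem 2 as the case $s=\infty$. There we set $t^\infty=0$ for $0\le t\le1$ and $t^\infty=\infty$ for $t>1$, together with $\gamma=0$ and $\kappa=2^D/\omega_D$. For finite $s$ write $\kappa=\kappa_{D,s}$. For all $p,w>0$,
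$$\Psi(p,w):=\inf_{\varphi\in\mathcal F}\Big\{p\int|z|^s\varphi+w\varphi(0)\Big\}=\frac{\kappa\,p^\gamma w^{1-\gamma}}{1-\gamma}.\tag{5}$$
For finite $s$, dilation reduces this to minimizing $pc_{D,s}L^{-s/D}+wL$ over $L>0$. For $s=\infty$ it is Siegel's theorem [9, 10]: a continuous positive definite $\varphi$ supported in the closed unit ball satisfies $\int\varphi\le2^{-D}\omega_D\varphi(0)$. Equality holds for the self-convolution of the uniform density on the ball of radius $1/2$.

For a positive continuous function $w$ on $\Omega$, put $V(w)=\int_\Omega\Psi(f,w)\,d\mathrm{vol}$.

**Costs.** Define
$$J(X)=\frac1n\langle C,X\rangle+h^D\operatorname{tr}X,\qquad C_{ij}=C(x_i,x_j),$$
with the following choices.

- In Theorem 1, take $h=(\lambda/d)^{1/(D+s)}$ and $C=\Delta/h^s$. By (3), $\hat X_\lambda$ minimizes $J(X)-h^D\langle W,X\rangle/\lambda$.
- In Theorem 2, take $h=\varepsilon$ and $C=\frac{nh^D}{\lambda+1}\mathbb 1\{\operatorname{dist}>h\}$. Since $(A+I)_{ij}=\mathbb 1\{\operatorname{dist}(x_i,x_j)\le h\}$, the matrix $\hat X_\lambda$ minimizes $J$.

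In both cases, for fixed $\eta\in(0,1)$ and $T,R<\infty$, and all large $n$,
$$C(x,y)\ge\min\big\{((1-\eta)\operatorname{dist}(x,y)/h)^s,\ T\big\}\quad\text{for all }x,y,\tag{6}$$
$$C(x,y)\le((1+\eta)\operatorname{dist}(x,y)/h)^s\quad\text{if }\operatorname{dist}(x,y)\le Rh.\tag{7}$$
In the first case this follows from (1) and compactness. In the second it follows from $nh^D/(\lambda+1)\to\infty$.

**Grains.** Choose $\zeta\to0$ with $\zeta^{2D+2}nh^D\to\infty$. In Theorem 1 we take $\zeta=1/\log(1/h)$, which is allowed because $h^D\ge\lambda/d\ge\delta/\sqrt n$.

Choose a maximal $\zeta h$-separated set $\{y_a\}\subset\Omega$. Its Voronoi partition of $\Omega$ consists of *grains* $G_a$ of diameter at most $2\zeta h$. Small balls of radius $t$ centered in $\Omega$ have volume of order $t^D$, so there are $N=O((\zeta h)^{-D})$ grains.

Let $n_a$ be the number of nodes in $G_a$, and $\mathbf 1_a$ their indicator vector. Call $G_a$

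- *regular* if $|n_a-n\mu(G_a)|\le\zeta n\mu(G_a)$;
- *large* if $n_a\ge b:=nh^D\zeta^{D+1}$.

Fix a compact $\Omega'\subset\operatorname{int}\Omega$ and $R<\infty$. Grains within distance $Rh$ of $\Omega'$ have $\mu(G_a)\asymp(\zeta h)^D$, so the regular ones are eventually large. By Chebyshev's inequality, each is irregular with probability $O(1/(\zeta^{D+2}nh^D))$, even after conditioning on one position. Only $O(\zeta^{-D})$ grains lie within $Rh$ of a given point. A union bound and Markov's inequality give the following fact.

**(R)** *Only $o_P(n)$ nodes in $\Omega'$ are within distance $Rh$ of an irregular grain. Among any deterministic set of $O(h^{-D})$ points of $\Omega'$, only $o_P(h^{-D})$ are.*

Put $\Pi=\sum_{a\text{ large}}\mathbf 1_a\mathbf 1_a^T/n_a$. For $X\in\mathcal X$ let $Y_{aa'}=\mathbf 1_a^TX\mathbf 1_{a'}$, and define
$$H_w(X)=\frac1n\langle C,X\rangle+h^D\sum_{a\text{ large}}w(y_a)\frac{Y_{aa}}{n_a},\qquad e(X)=h^D\operatorname{tr}((I-\Pi)X)\ge0 .$$
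Thus $J=H_1+e$.

**Cells.** Fix $w$ and a small $\eta>0$. There are finitely many disjoint open *cells* $Q$, with closures in $\operatorname{int}\Omega$, such that:

- the compact set $\Omega_0=\Omega\setminus\bigcup Q$ has volume and $\mu$-measure at most $\eta$;
- on each $Q$, the functions $f,w$ are within a factor $1+\eta$ of constants $f_Q,w_Q$;
- each $Q$ lies in a chart $\chi$ that distorts distances by a factor of at most $1+\eta$.

To obtain them, cover a large compact subset of the interior by finitely many small coordinate balls, and remove from each ball the closures of its predecessors.

Below, $\approx$ denotes equality up to a factor $1+O(\eta)$ for large $n$. Constants in $O(\eta)$ do not depend on $\eta$ or on the cells.

For a given cell, let $\mathcal I$ be the set of nodes in regular grains contained in $Q$. By (R) and the law of large numbers, $|\mathcal I|/n\to\mu(Q)$ in probability. Write $z_i=\chi(x_i)/h$, and let $u_a$ be the uniform probability density on $\chi(G_a)/h$. For the regular grains in $Q$,
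$$n_au_a\approx nf_Qh^D\quad\text{on }\chi(G_a)/h.\tag{8}$$

### A.2 The variational problem

**Lemma 1.** *For every positive continuous $w$, we have $\min_{X\in\mathcal X}H_w(X)\ge V(w)-o_P(1)$.*

*Proof.* Fix $\eta$. By passing to subsequences, we may assume that the sampling limits above hold almost surely, and argue deterministically. It suffices to consider a sequence of feasible matrices along which $H_w(X)$ is bounded. By (6),
$$\lim_{R\to\infty}\limsup_n\frac1n\sum_{i,j}X_{ij}\mathbb 1\{\operatorname{dist}(x_i,x_j)>Rh\}=0.\tag{9}$$

Fix a cell and let $m=\sum_{i,j\in\mathcal I}X_{ij}$. We claim that $m/n\to\mu(Q)$. Fix $t>0$. For large $n$, every pair $i\in\mathcal I$, $j\notin\mathcal I$ is of one of three kinds.

- The positions are more than $t$ apart. These pairs have total weight $o(n)$ by (9).
- The position $x_i$ is within $2t$ of $\mathcal M\setminus Q$. Since rows sum to one, these pairs have weight at most $n(\beta_t+o(1))$, where $\beta_t\to0$ as $t\to0$.
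- The node $j$ lies in an irregular grain inside $Q$. Since columns sum to one, these pairs have weight $o(n)$ by (R).

Letting $t\to0$ proves the claim.

Summing over the regular grains in $Q$, define
$$\varphi_n(z)=\frac1m\sum_{a,a'}Y_{aa'}\int u_a(y+z)u_{a'}(y)\,dy .$$
This is a bounded probability density. Its Fourier transform $m^{-1}\sum Y_{aa'}\hat u_a\overline{\hat u_{a'}}$ is nonnegative because $Y\succeq0$, so $\varphi_n\in\mathcal F$. The grains are disjoint, so only the terms $a=a'$ contribute at $z=0$. By (8) and $m\approx nf_Q\operatorname{vol}(Q)$,
$$\operatorname{vol}(Q)\,\varphi_n(0)\approx h^D\sum_a\frac{Y_{aa}}{n_a}.\tag{10}$$
In particular $\varphi_n(0)$ is bounded.

Draw $(i,j)\in\mathcal I^2$ with probability $X_{ij}/m$ and put $Z_n=z_i-z_j$. Then $\varphi_n$ is the law of a variable within $O(\zeta)$ of $Z_n$, and these laws are tight by (9). Along a subsequence, $\varphi_n(0)$ converges and both laws have a common weak limit. Since $\varphi_n\le\varphi_n(0)$ and nonnegativity of Fourier transforms passes to weak limits, the limit has a density $\varphi\in\mathcal F$ with $\varphi(0)\le\lim\varphi_n(0)$.

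The function $\min\{|(1-\eta)^2z|^s,T\}$ is lower semicontinuous, also for $s=\infty$. Applying (6) and the portmanteau theorem, and then letting $T\to\infty$, gives
$$\liminf_n\frac1n\sum_{i,j\in\mathcal I}C_{ij}X_{ij}\ge\mu(Q)\int|(1-\eta)^2z|^s\varphi(z)\,dz .$$
Dilating $\varphi$ removes the factor $(1-\eta)^2$ and changes $\varphi(0)$ by a factor $1+O(\eta)$. Together with (10), this shows that the cell contributes at least $(1-O(\eta))\operatorname{vol}(Q)\Psi(f_Q,w_Q)$ to $H_w$ in the limit.

All terms of $H_w$ are nonnegative, so we may sum over the cells. Since $f^\gamma\le1+f$, the set $\Omega_0$ contributes $O(\eta)$ to $V(w)$. Letting $\eta\to0$ completes the proof. ∎

**Lemma 2.** $\min_{X\in\mathcal X}J(X)\le V(1)+o_P(1)$.

*Proof.* For each cell choose a compactly supported $\varphi\in\mathcal F$ with
$$f_Q\int|(1+\eta)^2z|^s\varphi(z)\,dz+\varphi(0)\le(1+O(\eta))\Psi(f_Q,1).$$
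To find one, multiply a near-minimizer in (5) by $\prod_{l=1}^D(1-|z^{(l)}|/L)_+$ with $L$ large, normalize, and shrink by the factor $(1+\eta)^2$. The Fourier transform of the product is a convolution of nonnegative functions, so the result lies in $\mathcal F$.

For $i,j\in\mathcal I$ set
$$X'_{ij}=\frac{\varphi(z_i-z_j)}{(1+C_0\eta)\,nf_Qh^D}.$$
Do this in every cell, and set all other entries to zero. Then $X'\succeq0$ and $X'\ge0$.

By (8) and uniform continuity, the row sums are Riemann sums for the integral of $\varphi$ over a subset of $\mathbb R^D$. For a suitable $C_0=C_0(D)$ they are all at most one. Moreover, for a fixed $R$ depending on the supports, row $i$ has sum $1-O(\eta)$ whenever $x_i$ is farther than $Rh$ from $\mathcal M\setminus Q$ and from every irregular grain.

For finite $s$, apply the same Riemann sum estimate to $|z|^s\varphi(z)$ and use (7). For $s=\infty$, (7) gives $\langle C,X'\rangle=0$. In both cases, whp,
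$$J(X')\le(1+O(\eta))\sum_Q\operatorname{vol}(Q)\Psi(f_Q,1)\le V(1)+O(\eta).$$

It remains to repair the row sums. Put $q=\mathbf 1-X'\mathbf 1\in[0,1]^n$. By (R) and the choice of cells, $\sum_iq_i=O(\eta)n$ whp. Partition $\Omega$ into the Voronoi *patches* of a maximal $h/4$-separated set. There are $O(h^{-D})$ patches, each of diameter at most $h/2$.

Let $q_S$ be the restriction of $q$ to a patch $S$. Whenever $q_S\neq0$, add $q_Sq_S^T/(\mathbf 1^Tq_S)$ to $X'$. The resulting matrix lies in $\mathcal X$. By (7), $C\le1$ within a patch, so $J$ increases by at most
$$\frac1n\sum_iq_i+h^D\sum_S\max_{i\in S}q_i .$$

The maximum is $O(\eta)$ unless the center of $S$ is within $(R+1)h$ of $\Omega_0$ or of an irregular grain. There are $O(\eta)h^{-D}$ centers of the first kind, by volume packing, because the volume of the $t$-neighborhood of $\Omega_0$ tends to $\operatorname{vol}(\Omega_0)$ as $t\to0$. By (R), there are $o_P(h^{-D})$ further centers of the second kind. The increase is therefore $O(\eta)$ whp, and $\eta$ was arbitrary. ∎

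**Lemma 3.** *Suppose $X\in\mathcal X$ satisfies $J(X)\le V(1)+o_P(1)$. Then $e(X)=o_P(1)$, and for every continuous $\psi$,*
$$h^D\sum_i\psi(x_i)X_{ii}\to\kappa\int_\Omega\psi f^\gamma\,d\mathrm{vol}\quad\text{in probability}.$$

*Proof.* The first claim follows from $J=H_1+e$ and Lemma 1. For a small fixed $\xi$ of either sign, Lemma 1 and (5) give
$$\xi h^D\sum_{a\text{ large}}\psi(y_a)\frac{Y_{aa}}{n_a}=H_{1+\xi\psi}(X)-H_1(X)\ge\xi\kappa\int_\Omega\psi f^\gamma\,d\mathrm{vol}-O(\xi^2)-o_P(1).$$
Dividing by $\xi$ and letting $\xi\to0$ from both sides gives the stated limit for the sum over large grains.

The numbers $\sum_{x_i\in G_a}X_{ii}-\mathbb 1\{a\text{ large}\}Y_{aa}/n_a$ are nonnegative because $X\succeq0$, and they sum to $h^{-D}e(X)$. Replacing $\psi(y_a)$ by $\psi(x_i)$ then costs $o(1)h^D\operatorname{tr}X=o_P(1)$. ∎

### A.3 Completing the proofs

*Proof of Theorem 2.* The matrix $\hat X_\lambda$ minimizes $J$. Apply Lemmas 2 and 3 with $\psi=1$. ∎

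*Proof of Theorem 1.* Condition on the positions. If $i$ lies in a large grain $G_a$, then $(\Pi W)_{ij}$ is the average of the entries $W_{lj}$ with $x_l\in G_a$. Apart from at most one diagonal term, these are independent, centered, bounded by one, and of variance at most $\rho$. The other rows of $\Pi W$ vanish. Bernstein's inequality and a union bound over the grains give
$$\mathbb E\max_i|(\Pi W)_{ij}|=O\Big(\sqrt{\frac{\rho\log N}{b}}+\frac{\log N}b\Big).$$
Consequently,
$$\frac{h^D}\lambda\,\mathbb E\sum_j\max_i|(\Pi W)_{ij}|=O\Big(\frac{\sqrt d}\lambda\sqrt{\frac{h^D\log N}{\zeta^{D+1}}}+\frac{\log N}{\lambda\zeta^{D+1}}\Big).$$
This tends to zero. Indeed, $\log N$ and $1/\zeta$ are $O(\log(1/h))$, while $\lambda\ge\delta\sqrt d$ implies $\lambda\ge\delta^2h^{-(D+s)}$. By (4), uniformly over $X\in\mathcal X$,
$$\frac{h^D}\lambda|\langle W,X\rangle|\le\frac{e(X)}{1+\delta}+o_P(1).\tag{11}$$

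Let $X^\circ$ minimize $J$. Lemmas 2 and 3 give $J(X^\circ)\le V(1)+o_P(1)$ and $e(X^\circ)=o_P(1)$. Comparing $\hat X_\lambda$ with $X^\circ$ and applying (11) to both yields
$$H_1(\hat X_\lambda)+\frac\delta{1+\delta}\,e(\hat X_\lambda)\le V(1)+o_P(1).$$
By Lemma 1, $e(\hat X_\lambda)=o_P(1)$. Hence $J(\hat X_\lambda)\le V(1)+o_P(1)$, and Lemma 3 applies. Finally, $h^D=(\lambda/d)^\gamma$. ∎

## B Proof of Propositions 1 and 2

*Proof of Proposition 1.* We use the following form of the semicircle law [21]. Suppose a symmetric matrix has independent centered entries that are uniformly $o(1)$, and the variances in every row sum to $1+o(1)$. Then its empirical spectral distribution converges in probability to the semicircle law $\sigma$ on $[-2,2]$.

Conditionally on the positions, this applies whp to $W/\sqrt{\bar d}$, up to its negligible diagonal. Since $\|P\|_F^2\le d^2=o(n\bar d)$, the eigenvalues $a_1,\dots,a_n$ of $A/\sqrt{\bar d}$ have the same limiting distribution. By (2) and Weyl's inequalities, only $O(\|P\|_F^2/\bar d)=O(d)$ of them lie outside $[-3,3]$. All degrees are at most $2d$ whp, so every $|a_i|$ is $n^{o(1)}$.

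Choose a fixed even $k$ so large that $\beta:=\int(x-2+\delta)(x+2)^k\,d\sigma(x)>0$. The matrix $M=(A/\sqrt{\bar d}+2I)^k$ is positive semi-definite and nonnegative, and
$$\langle A-\lambda I,M\rangle\ge\sqrt{\bar d}\sum_i(a_i-2+\delta)(a_i+2)^k=(\beta+o_P(1))\,n\sqrt{\bar d}.$$
Its row sums are at most $L=(2d/\sqrt{\bar d}+2)^k=n^{o(1)}$.

Put $q=\mathbf 1-M\mathbf 1/(2L)$. Then $M/(2L)+qq^T/(\mathbf 1^Tq)$ lies in $\mathcal X$. Its second term is nonnegative and has trace at most one, so the optimal value is at least $n^{1-o(1)}$. By (2), that value is also at most $d+3\sqrt{\bar d}\operatorname{tr}\hat X_\lambda$. ∎

*Proof of Proposition 2.* By dilation we may take $\varphi(0)=1$ in the definition of $c_{D,s}$, so that $\varphi\le1$. Among densities bounded by one, the $s$-th moment is smallest for the centered ball $B$ of volume one. This gives the lower bound.

For the strict upper bound let $g(x)=\mathbb E|x-U|^s$. This function is continuous and has a strict minimum at zero, so $v=\operatorname{Var}g(U)>0$. For small $\xi>0$, the function
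$$u=\mathbb 1_B\cdot\big(1-\xi(g-c^\circ_{D,s})\big)$$
is an even probability density. Then $\varphi=u*u\in\mathcal F$ satisfies
$$\varphi(0)=1+\xi^2v,\qquad \int|z|^s\varphi=c^\circ_{D,s}-2\xi v+O(\xi^2).$$
Hence $c_{D,s}<c^\circ_{D,s}$.

Now follow the proof of Lemma 1 for clustering matrices $X$ with $J(X)$ bounded. Fix a cell. For each cluster $S$ meeting $\mathcal I$, let $m_S=|S\cap\mathcal I|$ and $v_S=\sum_{i\in S\cap\mathcal I}u_{a(i)}$, where $a(i)$ is the grain of $i$. Then $\int v_S=m_S$, and (8) gives $0\le v_S\le p$ for some $p\approx nf_Qh^D$.

Under these two constraints, the integral
$$\iint\min\{|y-y'|^s,T\}\,v_S(y)v_S(y')\,dy\,dy'$$
is smallest when $v_S$ is $p$ times the indicator of a ball. This follows from the Riesz rearrangement inequality and the bathtub principle [22, Theorems 3.7 and 1.14], applied to the kernel $T-\min\{|z|^s,T\}$.

Put $L_S=p/m_S$. By (6), the nodes of $\mathcal I$ contribute to $J(X)$ at least
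$$(1-O(\eta))\sum_S\frac{m_S^2}{n|S|}\Big(\mathbb E\min\{L_S^{-s/D}|U-U'|^s,T\}+\frac{L_S}{f_Q}\Big)-o(1).$$
The weights $m_S^2/(n|S|)$ sum to $m/n\to\mu(Q)$. Minimize the bracket over $L_S>0$ and let $T\to\infty$. The minimizers stay in a compact subset of $(0,\infty)$, so the truncation disappears in the limit. We obtain the bound of Lemma 1 with $c^\circ_{D,s}$ in place of $c_{D,s}$.

Summing over cells and letting $\eta\to0$ gives, uniformly over clustering matrices,
$$J(X)\ge(c^\circ_{D,s}/c_{D,s})^\gamma V(1)-o_P(1).$$
We showed above that $J(\hat X_\lambda)\to V(1)$, and the cost in the statement equals $\lambda h^{-D}J$. ∎

## C Proof of Corollary 1

Let $\bar K=\iint K\,d\mu\,d\mu$, which is positive by (1). If $d\to\infty$, then $\hat d/d\to\bar K$ in probability. A node has degree above $2d$ with probability at most $e^{-d/3}$, so whp the algorithm trims at most $10n/d$ nodes.

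Le, Levina and Vershynin [23] prove the following for independent edges with probabilities at most $d/n$. Whp, deleting the edges at any set of at most $10n/d$ nodes gives a matrix $A'$ with $\|A'-\mathbb EA\|=O(\sqrt d+\sqrt{d'})$, where $d'$ is the largest remaining degree. Applied conditionally on the positions, this gives $\|A'-P\|=O(d^{5/8})$ whp.

Define $J$ using the deterministic penalty $\lambda_0=(\bar Kd)^{3/4}$. Both $\|A'-P\|$ and $|\hat d^{3/4}-\lambda_0|$ are $o_P(\lambda_0)$. The rescaled objective solved by the algorithm therefore differs from $J(X)$ by at most $o_P(1)h^D\operatorname{tr}X\le o_P(1)J(X)$, uniformly in $X$. Lemmas 2 and 3 apply to its solution, and likewise at twice the penalty. The ratio of the two traces tends to $2^\gamma$, so $\hat D=D$ whp.

For fixed $d$ we use the standard second moment argument, as in [24]. For $D\in\{1,2\}$, take uniform positions on the $D$-torus and
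$$K(x,y)=\tfrac12+\xi\sum_{l=1}^D\cos2\pi(x^{(l)}-y^{(l)})=\tfrac12+\xi\langle F(x),F(y)\rangle,\qquad 0<\xi\le\tfrac14 .$$
Here $F$ lists the sines and cosines of the coordinates. Both models satisfy (1) with $s=2$.

Let $\mathcal L$ be the likelihood ratio against $G(n,\rho/2)$, and let $(x_i')$ be an independent copy of the positions. The vectors $\Xi_i=F(x_i)\otimes F(x_i')$ are independent, bounded and centered. Under $G(n,\rho/2)$,
$$\mathbb E\mathcal L^2=\mathbb E\prod_{i<j}\Big(1+\frac{2\rho\xi^2}{1-\rho/2}\langle\Xi_i,\Xi_j\rangle\Big)\le\mathbb E\exp\Big(2d\xi^2\Big|n^{-1/2}\sum_i\Xi_i\Big|^2\Big).$$
By Hoeffding's inequality, the right side tends to one as $\xi\to0$, uniformly in $n$. For a small fixed $\xi$, both models are therefore within total variation distance $1/4$ of $G(n,\rho/2)$, and within $1/2$ of each other. No estimator can be consistent under both. ∎
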